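# On operator multipliers for 2 × 2 matrix optimization with degenerate cone constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study ideal minimizers of differentiable functions with values in the real symmetric $2\times2$ matrices, under differentiable convex cone constraints which satisfy Slater's condition. A positive operator multiplier may fail to exist when the constraints miss nondegeneracy by a single dimension. We ask how many dimensions of degeneracy a given constraint cone tolerates. If the boundary of the dual cone is real analytic away from the origin, we prove that the answer is $0$, $1$ or $\infty$, and we characterize each case through the ellipses inscribed in the dual cone. If the dual cone is the hyperbolicity cone of a cubic form, the answer is at least $1$, and exactly $1$ for nonsingular cubics in five or more variables. For the power cones $\{\|x\|\le u^\alpha v^{1-\alpha}\}$, of any dimension, it is infinite, so that Slater's condition alone yields multipliers. For a product of two or more cones, of total dimension at least four, it is infinite for a Lorentz cone times a halfline and zero otherwise. An example shows that the results on cubic and power cones fail for $3\times3$ objectives.

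**Key words:** Cone constraints, ideal minimizers, operator multipliers, constraint qualifications, hyperbolic polynomials, power cones, extension of positive maps.

## 1. Introduction

This paper is about the existence of multipliers at ideal minimizers of vector-valued functions. Let $U$, $V$, $V_0$ be finite dimensional real inner product spaces. Let $K\subset V$ and $K_0\subset V_0$ be proper cones, i.e. closed, convex and pointed, with nonempty interior. We write "$\preceq$" for the orders which they induce. Given $f:U\to V_0$ and $g:U\to V$, problem (P) is

$$\min f(x)\qquad\text{s.t.}\quad g(x)\preceq0.$$

Several constraints are covered by taking $K=K_1\times\cdots\times K_p$. We always assume that $f$ and $g$ are differentiable, that $g$ is $K$-convex, and that Slater's condition holds, i.e. $-g(\hat x)\in\operatorname{int}(K)$ for some $\hat x$. A feasible $\bar x$ is an *ideal minimizer* if $f(\bar x)\preceq f(x)$ for every feasible $x$. A *multiplier* at $\bar x$ is a linear map $Z:V\to V_0$ such that

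$$df(\bar x)+Z\,dg(\bar x)=0,\qquad Z(K)\subset K_0,\qquad Zg(\bar x)=0.\tag{1}$$

If $K_0$ is an orthant, the scalar theory provides a multiplier, one coordinate at a time. The Hahn–Banach theorem behind this fact is valid only for lattice orders [2], [19]. For the semidefinite order, Graña Drummond and Iusem [8] obtained (1) under a second constraint qualification, similar to linear independence of the active gradients. Graña Drummond, Iusem and Svaiter [9] proved that the corresponding conditions for weak Pareto minimizers require only Slater's condition. They contrasted this with the following problem, which we have translated to the origin:

$$\min\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}\qquad\text{s.t.}\quad x_1\pm x_2\ge0,\quad x_3\pm x_2\ge0.\tag{2}$$

The origin is an ideal minimizer. A multiplier would consist of positive semidefinite matrices with $Z_1+Z_2=\operatorname{diag}(1,0)$ and $Z_3+Z_4=\operatorname{diag}(0,1)$. Such matrices are diagonal, so (1) cannot hold.

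In (2) the objective has the smallest possible size, and linear independence fails by just one dimension. One could conclude that the second constraint qualification leaves no room for improvement. We ask whether the blame lies instead with the constraint cone: *for a $2\times2$ objective, how much degeneracy does a given cone $K$ tolerate?* We call this number $\kappa(K)$ (Definition 1). Thus $\kappa(K)=\infty$ means that Slater's condition always suffices, and (2) shows that $\kappa(\mathbb R^4_+)=0$. We prove the following.

- If the dual cone $K^*$ has real analytic boundary away from the origin, then $\kappa(K)\in\{0,1,\infty\}$. The value is determined by the way in which inscribed ellipses touch that boundary (Theorem 1).
- If $K^*$ is the hyperbolicity cone of a cubic form, then $\kappa(K)\ge1$. The value is $\infty$ in dimension at most four, and $1$ for nonsingular cubics in higher dimension (Theorem 2). Since $\mathbb R^4_+$ is the hyperbolicity cone of a quartic, (2) has the least possible degree.
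- Every power cone has $\kappa(K)=\infty$. In each dimension the same holds for families of cones with arbitrarily many parameters (Theorem 3).
- If $p\ge2$ and $\dim V\ge4$, then $\kappa(K)=0$, except for a Lorentz cone times a halfline, where $\kappa(K)=\infty$ (Theorem 4).

The existence of multipliers is a problem of extension of positive maps. It is well known that such extensions can fail to exist; see [5], [17] for matrix algebras and [20] for polyhedral cones. They exist for elementary reasons if $\dim V\le3$, and also if $K$ is a Lorentz cone, whose sections through the interior are ranges of positive projections. Kakutani's characterization of Euclidean spaces [13] suggests that few other cases should occur. The closest positive results which we know are the theorem of Choi and Li [6] on $3\times3$ matrices with a reducing subspace, and the theorem of Sturm and Zhang [18] on quadratic functions over a ball cut by a halfspace. Both are related to the exceptional product in Theorem 4. To our knowledge, Theorems 1–3 and the negative part of Theorem 4 are new.

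Section 2 reduces the question to a statement on tensors. Section 3 contains the characterization for analytic cones. In section 4 we apply it to cubic cones and power cones, and in section 5 we treat products. Section 6 gives examples which delimit the results, and section 7 lists what remains open.

We write $S^n_+$ for the cone of real positive semidefinite $n\times n$ matrices, and $L^m=\{(s,x)\in\mathbb R\times\mathbb R^{m-1}:\|x\|\le s\}$. A Lorentz cone is a cone linearly isomorphic to some $L^m$. We put $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mathcal T_j$ is the space of real trigonometric polynomials of degree at most $j$.

## 2. Preliminary results

In this section $K_0$ is any proper cone. For a feasible $\bar x$, let $C=\operatorname{cl}(K+\mathbb Rg(\bar x))$ be the tangent cone to $K$ at $-g(\bar x)$, and let $N=C\cap(-C)$.

**Definition 1.** *The degeneracy of $\bar x$ is the codimension of $\operatorname{Im}(dg(\bar x))+N$ in $V$. The tolerance $\kappa(K,K_0)$ is the supremum of the integers $c$ such that, in every problem (P) with cones $K$ and $K_0$, every ideal minimizer of degeneracy at most $c$ has a multiplier. We put $\kappa(K)=\kappa(K,S^2_+)$.*

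Degeneracy zero is the usual nondegeneracy condition of conic optimization. For scalar constraints, the degeneracy is the number of active constraints minus the rank of their gradients.

A subspace $E\subset V$ is *admissible* if it meets $\operatorname{int}(K)$. A hyperplane $\psi^\perp$ is admissible exactly when $\langle\psi,\cdot\rangle$ takes both signs on $K$. A linear map $T:E\to V_0$ is *positive* if $T(K\cap E)\subset K_0$. We say that $E$ has the *extension property* if every such $T$ extends to a positive map on $V$.

**Proposition 1.** *$\kappa(K,K_0)\ge c$ if and only if every admissible subspace of codimension at most $c$ has the extension property. In particular $\kappa(K,K_0)\ge0$.*

*Proof.* Given an admissible $E$ and a positive $T$, take $U=E$, $f=T$ and $g(x)=-x$. Then $0$ is an ideal minimizer, its degeneracy is $\operatorname{codim}E$, and its multipliers are the positive extensions of $T$. This proves necessity.

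Conversely, let $\bar x$ be an ideal minimizer of degeneracy at most $c$. Put $k=-g(\bar x)$, $A=-dg(\bar x)$ and $\hat y=\hat x-\bar x$. By convexity $k+A\hat y\succeq-g(\hat x)$, so $k+A\hat y\in\operatorname{int}(K)$. Since $k\in N$, the subspace $E=\operatorname{Im}(A)+N$ is admissible.

Suppose that $Ay\in C$, and let $y'=y+\varepsilon\hat y$ with $\varepsilon>0$. Then $Ay'\in\operatorname{int}(C)=\operatorname{int}(K)+\mathbb Rk$, say $Ay'=k'+\rho k$. For small $t>0$,

$$-g(\bar x+ty')=(1+t\rho)k+t(k'+o(1))\in K.$$

Hence $df(\bar x)y'\in K_0$, and letting $\varepsilon\to0$ we get $df(\bar x)y\in K_0$. In particular $df(\bar x)y=0$ whenever $Ay\in N$.

It follows that $T(Ay+w)=df(\bar x)y$, with $w\in N$, defines a positive map on $E$. Any positive extension of $T$ satisfies (1). □

For cones $A$ and $B$, let $A\otimes B$ be the set of finite sums of tensors $a\otimes b$ with $a\in A$, $b\in B$. It is closed when the cones are closed and pointed (see e.g. [1]). We pair maps with tensors through $\langle Z,x\otimes z\rangle=\langle Zx,z\rangle$. The next criterion is a standard duality argument; compare [17].

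**Proposition 2.** *For an admissible subspace $E$, the following are equivalent.*

*i) $E$ has the extension property.*

*ii) Every $\omega\in(K\otimes K_0^*)\cap(E\otimes V_0)$ belongs to $(K\cap E)\otimes K_0^*$.*

*iii) Statement (ii) holds for those $\omega$ which satisfy $\langle Z,\omega\rangle=0$ for some positive $Z:V\to V_0$, $Z\ne0$.*

*Proof.* Take $e\in E\cap\operatorname{int}(K)$. A positive $Z$ satisfies $-Ze\preceq Zy\preceq Ze$ for all $y$ in a fixed ball around $0$. Thus $\|Z\|$ is bounded by a multiple of $\|Ze\|$, and the restrictions to $E$ of the positive maps on $V$ form a closed convex cone. Its dual is $(K\otimes K_0^*)\cap(E\otimes V_0)$. The dual of the cone of all positive maps on $E$ is $(K\cap E)\otimes K_0^*$. So (i) and (ii) are equivalent.

Assume (iii), take $\omega$ as in (ii), and fix $0\ne z\in K_0^*$. For some $s\ge0$, the tensor $\omega-s\,e\otimes z$ lies on the boundary of $K\otimes K_0^*$, so it is annihilated by a positive $Z\neq0$. By (iii) it belongs to $(K\cap E)\otimes K_0^*$, and then so does $\omega$. □

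We will often use the following remark. If $Z$ is positive and $\langle Z,\omega\rangle=0$, then in *every* representation $\omega=\sum x_j\otimes z_j$ with $x_j\in K$ and $z_j\in K_0^*$ we have $\langle Zx_j,z_j\rangle=0$ for all $j$.

Convergence of cones is understood in the Painlevé–Kuratowski sense. It is equivalent to convergence of the dual cones ([16], Corollary 11.35).

**Proposition 3.** *i) If a linear map $R$ takes $K$ onto a proper cone $K'$, then $\kappa(K',K_0)\ge\kappa(K,K_0)$.*

*ii) If proper cones $K^{(j)}$ converge to a proper cone $K$, and $\kappa(K^{(j)},K_0)\ge c$ for all $j$, then $\kappa(K,K_0)\ge c$.*

*iii) $\kappa(K,K_0)=\infty$ if $\dim V\le3$, and also if $\dim V=4$ and $\kappa(K,K_0)\ge1$.*

*Proof.* i) Let $E'$ be admissible for $K'$ and let $T$ be positive on $E'$. Then $R^{-1}(E')$ is admissible, it has the same codimension, and $TR$ is positive on it. A positive extension of $TR$ vanishes on $\ker R$. Hence it has the form $ZR$, and $Z$ is a positive extension of $T$.

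ii) Let $E$ be admissible for $K$, of codimension at most $c$, and let $T$ be positive on $E$. A fixed ball centered at some $e\in E$ lies in $K^{(j)}$ for all large $j$. Put $T_\varepsilon=T+\varepsilon\langle a,\cdot\rangle e_0$, with $a\in\operatorname{int}(K^*)$ and $e_0\in\operatorname{int}(K_0)$. This map takes the unit vectors of $K\cap E$ into $\operatorname{int}(K_0)$. By compactness, it is positive with respect to $K^{(j)}$ for large $j$.

Choose $j(\varepsilon)\to\infty$ accordingly as $\varepsilon\to0$, and extend $T_\varepsilon$ to a map $Z_\varepsilon$ which is positive on $K^{(j(\varepsilon))}$. The $Z_\varepsilon$ are bounded, as in the proof of Proposition 2. Any cluster point is positive on $K$ and extends $T$.

iii) It suffices to consider admissible subspaces with $\dim E\le2$. Then $K\cap E$ is generated by a basis $\{e_i\}$ of $E$. By Krein's extension theorem, the coordinate functionals extend to functionals $\lambda_i$ which are nonnegative on $K$. Take $Z=\sum_i\lambda_i(\cdot)Te_i$. □

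## 3. Inscribed ellipses and the tolerance of analytic cones

From here until the end of section 5, $K_0=S^2_+$. We identify this cone with the self-dual cone $L^3$, which is generated by the vectors

$$\zeta(t)=(1,\cos t,\sin t),\qquad t\in\mathbb T.$$

Any three of these vectors are linearly independent. The linear relation among any four has nonzero coefficients, of both signs.

A map $Z:V\to\mathbb R^3$ is positive if and only if the curve $\gamma(t)=Z^*\zeta(t)$ lies in $K^*$. If, in addition, $Z^*$ is injective, we call $\gamma$ an *ellipse* in $K^*$. Its *contact set* is $\Gamma=\{t:\gamma(t)\in\partial K^*\}$. A *normal* at $t\in\Gamma$ is a nonzero $x\in K$ with $\langle x,\gamma(t)\rangle=0$.

**Definition 2.** *The rank of an ellipse is the dimension of the span of all its normals. An ellipse is of cubic type if $\Gamma=\mathbb T$ and there is a $V$-valued trigonometric polynomial $\tilde n$, of degree at most two, such that $\tilde n(t)$ is a normal at $t$ for every $t$.*

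An ellipse of cubic type has rank at most $\dim\mathcal T_2=5$.

We say that $K^*$ is *analytic* if $\partial K^*\setminus\{0\}$ is a real analytic hypersurface. In this case $K\cap y^\perp$ is a single ray for each $0\ne y\in\partial K^*$. By analytic continuation, the contact set of an ellipse is either finite or all of $\mathbb T$. Likewise $\partial K^*$ contains no segments other than pieces of rays, since $K^*$ contains no lines.

Consequently, for an ellipse in an analytic cone, $\operatorname{Im}(Z^*)$ meets $\operatorname{int}(K^*)$. So $Z$ takes a normal at $t$ to a nonzero vector of $L^3$ orthogonal to $\zeta(t)$. We denote by $n(t)$ the unique normal such that

$$Zn(t)=(1,-\cos t,-\sin t).\tag{3}$$

The functions $\langle\psi,n(\cdot)\rangle$, with $\psi\in V$, form a space $\Sigma$ of functions on $\Gamma$. Its dimension is the rank of the ellipse, and by (3) it contains the restriction of $\mathcal T_1$ to $\Gamma$.

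We need a special case of the Szegő quadrature formula (see [12]), and include its short proof.

**Lemma 1.** *Let $\mu\ge0$ be a finite measure on $\mathbb T$, and let $\sigma\in\mathcal T_2$ satisfy $\int\sigma\zeta\,d\mu=0$. Then there is a measure $\nu\ge0$, carried by the zeros of $\sigma$, which has the same integrals as $\mu$ on $\mathcal T_3$.*

*Proof.* If $\sigma$ vanishes on the support of $\mu$, take $\nu=\mu$. Otherwise $\sigma$ changes sign more than twice. Indeed, if it did not, some $\ell\in\mathcal T_1$ vanishing only at zeros of $\sigma$ would satisfy $\ell\sigma\ge0$, and then $\int\ell\sigma\,d\mu>0$. So $\sigma$ has four simple zeros $t_1,\dots,t_4$. The functions

$$\pi_j(t)=\prod_{i\ne j}\frac{1-\cos(t-t_i)}{1-\cos(t_j-t_i)}$$

belong to $\mathcal T_3$, are nonnegative, and satisfy $\pi_j(t_i)=\delta_{ij}$. Hence evaluation at the four zeros maps $\mathcal T_3$ onto $\mathbb R^4$. Its kernel has dimension three, so it equals $\sigma\mathcal T_1$, which is annihilated by $\mu$. Let $\nu$ have mass $\int\pi_j\,d\mu$ at $t_j$. □

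**Theorem 1.** *Assume that $K^*$ is analytic.*

*i) If some ellipse in $K^*$ has rank at least four and is not of cubic type, then $\kappa(K)=0$.*

*ii) If there is no such ellipse, then $\kappa(K)=1$ when some ellipse has rank five, and $\kappa(K)=\infty$ otherwise.*

*Proof.* i) Assume that $\kappa(K)\ge1$, and let $\gamma=Z^*\zeta$ be an ellipse of rank at least four. We must show that it is of cubic type.

Suppose first that $\Gamma$ is finite. Take $t_1,\dots,t_4\in\Gamma$ with independent normals, and a nontrivial relation $\sum\delta_j\zeta(t_j)=0$. Choose $\psi$ such that $\langle\psi,n(t_j)\rangle$ has the sign of $\delta_j$ for each $j$, and $\langle\psi,n(t)\rangle\ne0$ for all $t\in\Gamma$. Then $E=\psi^\perp$ is admissible and contains no normal. On the other hand, the nonzero tensor

$$\omega=\sum_{j=1}^4\frac{\delta_j}{\langle\psi,n(t_j)\rangle}\,n(t_j)\otimes\zeta(t_j)$$

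lies in $(K\otimes L^3)\cap(E\otimes\mathbb R^3)$ and is annihilated by $Z$. This contradicts Proposition 2 and the remark after it. So $\Gamma=\mathbb T$, and $n$ is analytic.

Fix $\sigma\in\Sigma\setminus\mathcal T_1$. Let $\mathcal R$ be the set of those $r\in\sigma+\mathcal T_1$ which have at least four zeros, all of them simple. This set is open in $\sigma+\mathcal T_1$. It is also nonempty: the element of $\sigma+\mathcal T_1$ orthogonal to $\mathcal T_1$ changes sign at least four times, and a suitable small constant added to it makes all the zeros simple.

We claim that, for $r\in\mathcal R$ and $\tau\in\mathcal T_2$,

$$\tau\ge0\text{ at the zeros of }r\quad\Longrightarrow\quad\tau+\ell r\ge0\text{ on }\mathbb T\text{ for some }\ell\in\mathcal T_1.\tag{4}$$

Write $r=\langle\psi,n\rangle$. The hyperplane $E=\psi^\perp$ is admissible. Let $\mu\ge0$ be finitely supported, with $\int r\zeta\,d\mu=0$. Then $\int n\otimes\zeta\,d\mu$ lies in $E\otimes\mathbb R^3$ and is annihilated by $Z$. By Proposition 2, it equals $\int n\otimes\zeta\,d\nu$ for some $\nu\ge0$ carried by the zeros of $r$. Applying $Z$ to the first factor and using (3), we see that $\mu$ and $\nu$ agree on $\mathcal T_2$. Hence $\int\tau\,d\mu\ge0$.

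Thus the convex cone of all pairs $(\int\tau\,d\mu,\int r\zeta\,d\mu)$, with $\mu\ge0$ finitely supported, does not contain $(-1,0)$. By separation, there are $a\ge0$ and $\ell\in\mathcal T_1$, not both zero, with $a\tau+\ell r\ge0$. Since $r$ changes sign at least four times, $\ell r\ge0$ is possible only for $\ell=0$. Therefore $a>0$, and (4) holds.

Next we show that each $r\in\mathcal R$ has exactly four zeros. Suppose that it has $k\ge6$ zeros $t_1,\dots,t_k$, in cyclic order, and put $\beta_i=1/r'(t_i)+1/r'(t_{i+1})$. Take two disjoint pairs $\{t_i,t_{i+1}\}$ and $\{t_j,t_{j+1}\}$. There is $\tau\in\mathcal T_2$ with simple zeros at these four points which is positive at the other zeros of $r$. The nonnegative function $\tau+\ell r$ given by (4) vanishes at the four points, so $\tau'+\ell r'=0$ there.

The residues of $\ell/\tau$ at the four points add up to zero, because this periodic function has no other poles and tends to zero as $|\operatorname{Im}t|\to\infty$. These residues are the values of $\ell/\tau'=-1/r'$. Hence $\beta_i+\beta_j=0$. Using the three pairs which start at $t_i$, $t_{i+2}$, $t_{i+4}$, we get $\beta_i=0$, i.e.

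$$r'(t_i)=-r'(t_{i+1})\qquad\text{for all }i.\tag{5}$$

Identity (5) also holds for $r+\varepsilon\ell_0$, where $\ell_0(t)=1-\cos(t-t_2)$ and $\varepsilon$ is small. This perturbation changes neither the zero $t_2$ nor the slope there. So the slope at the zero near $t_1$ does not depend on $\varepsilon$. That zero moves with initial velocity $-\ell_0(t_1)/r'(t_1)$, and differentiation at $\varepsilon=0$ gives

$$\frac{r''(t_1)}{r'(t_1)}=\frac{\ell_0'(t_1)}{\ell_0(t_1)}=\cot\frac{t_1-t_2}{2}.$$

The same argument applies with $t_k$ in place of $t_2$. Then $t_k=t_2$ in $\mathbb T$, a contradiction.

Now take $r\in\mathcal R$ and a nonzero $\tau\in\mathcal T_2$ vanishing at its four zeros. By (4), $\tau+\ell_1r\ge0$ and $-\tau+\ell_2r\ge0$ for some $\ell_1,\ell_2\in\mathcal T_1$. Adding, we get $(\ell_1+\ell_2)r\ge0$, so $\ell_1=-\ell_2$ and $\tau=\ell_2r$. The factor $\ell_2$ has no zeros, because $\tau$ has only four, counted with multiplicity. We conclude that each $\sigma\in\Sigma$ is the quotient of an element of $\mathcal T_2$ by a strictly positive element of $\mathcal T_1$.

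Finally, regard the elements of $\mathcal T_j$ as real binary forms of degree $2j$ in $(\cos\frac t2,\sin\frac t2)$. The denominators just found are irreducible, and the quotient is in lowest terms when $\sigma\notin\mathcal T_1$. If two elements of $\Sigma\setminus\mathcal T_1$ had nonproportional denominators, their sum would have a denominator of degree four in lowest terms, which is impossible. Hence a single strictly positive $\ell\in\mathcal T_1$ satisfies $\ell\Sigma\subset\mathcal T_2$. So the ellipse is of cubic type, with $\tilde n=\ell n$.

ii) Let $E$ be admissible. Assume that $\operatorname{codim}E\le1$, or that no ellipse has rank five. We verify condition (iii) of Proposition 2. Let $Z\ne0$ be positive, put $\gamma=Z^*\zeta$, and let

$$\omega=\sum_jx_j\otimes\zeta(t_j)\in E\otimes\mathbb R^3,\qquad0\ne x_j\in K,\qquad\langle x_j,\gamma(t_j)\rangle=0,$$

with distinct $t_j$.

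Suppose first that $Z^*$ is not injective. If it has rank one, then $\gamma=a(t)y$, where $y\in K^*$ and $a\ge0$ has at most one zero. All the $x_j$, except possibly one, are then orthogonal to $y$. If it has rank two, then $\gamma=a(t)y+b(t)y'$, where $y$ and $y'$ generate $K^*\cap\operatorname{Im}(Z^*)$. Here $a$ and $b$ are nonnegative and linearly independent elements of $\mathcal T_1$, so they have no common zero. Each $x_j$ is then orthogonal to $y$ or to $y'$.

In both cases the $x_j$ lie on at most two rays. Collecting terms, we can write $\omega$ as a sum of at most two products in $K\otimes L^3$ whose second factors are linearly independent. The first factors must then lie in $E$, as required.

Suppose now that $\gamma$ is an ellipse. If $\omega$ has at most three terms, the $\zeta(t_j)$ are independent, and again $x_j\in E$. Otherwise, write $\omega=\int n\otimes\zeta\,d\mu$, where $\mu$ has at least four atoms. The map $\sigma\mapsto\int\sigma\zeta\,d\mu$, from $\Sigma$ to $\mathbb R^3$, is already onto when restricted to $\mathcal T_1$. Its kernel contains $\Sigma_E=\{\langle\psi,n\rangle:\psi\in E^\perp\}$. Hence

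$$\dim\Sigma_E\le\min\{\operatorname{codim}E,\ \dim\Sigma-3\}\le1.$$

If $\Sigma_E=\{0\}$, all normals lie in $E$ and we are done. If $\dim\Sigma_E=1$, the rank is at least four, so the ellipse is of cubic type. Rescale the weights so that $\omega=\int\tilde n\otimes\zeta\,d\tilde\mu$. Apply Lemma 1 to $\tilde\mu$ and to a generator of $\{\langle\psi,\tilde n\rangle:\psi\in E^\perp\}$. The entries of $\tilde n\otimes\zeta$ belong to $\mathcal T_3$, so $\omega=\int\tilde n\otimes\zeta\,d\nu$. Since $\tilde n(t)\in K\cap E$ on the support of $\nu$, the verification is complete.

It remains to see that an ellipse of cubic type and rank five forces $\kappa(K)\le1$. For such an ellipse, there are $\psi_1,\psi_2$ with $\langle\psi_1,\tilde n(t)\rangle=\cos2t$ and $\langle\psi_2,\tilde n(t)\rangle=\sin2t$. The subspace $E=\{\psi_1,\psi_2\}^\perp$ has codimension two and contains no normal.

It does contain $\int\tilde n\,dt$. This vector is interior to $K$, since otherwise all the $\tilde n(t)$ would lie on a single ray $K\cap y^\perp$. The nonzero tensor $\int\tilde n\otimes\zeta\,dt$ lies in $(K\otimes L^3)\cap(E\otimes\mathbb R^3)$ and is annihilated by $Z$. By Proposition 2, $E$ lacks the extension property. □

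In a Lorentz cone the normal can be taken to depend linearly on the boundary point. All ellipses then have rank at most three, and we recover $\kappa(L^m)=\infty$.

## 4. Multipliers for cubic cones and power cones

A form $F$ on $V$ is *hyperbolic* with respect to $e$ if $F(e)>0$ and the polynomial $s\mapsto F(y+se)$ has only real roots, for every $y\in V$. Its *hyperbolicity cone* is the closure of the connected component of $\{F>0\}$ which contains $e$. This cone is convex [7].

The form is *strictly hyperbolic* if the roots are simple whenever $y\notin\mathbb Re$. For hyperbolic forms, this is equivalent to $\nabla F\ne0$ at the real zeros other than the origin. By Nuij's theorem [15], every form hyperbolic with respect to $e$ is a limit of strictly hyperbolic ones of the same degree. We call $F$ *nonsingular* if $\nabla F$ has no complex zero other than the origin.

**Theorem 2.** *Assume that $K^*$ is the hyperbolicity cone of a cubic form $F$.*

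*i) $\kappa(K)\ge1$.*

*ii) If $\dim V\le4$, then $\kappa(K)=\infty$.*

*iii) If $\dim V\ge5$ and $F$ is nonsingular, then $\kappa(K)=1$.*

*Proof.* i) Suppose first that $F$ is strictly hyperbolic, so that $K^*$ is analytic. For an ellipse $\gamma$ in $K^*$, the function $F\circ\gamma$ is a nonnegative element of $\mathcal T_3$, with zero set $\Gamma$. If it is not identically zero, it has at most three zeros, and the rank is at most three. If it is identically zero, then $\gamma$ is of cubic type, with $\tilde n=\nabla F\circ\gamma$. So Theorem 1(ii) applies.

In general, approximate $F$ by strictly hyperbolic cubics. A hyperbolicity cone consists of the points $y$ for which $F(y+se)$ has no positive root. By continuity of the roots, the approximating cones converge to $K^*$, and they are eventually proper. Apply Proposition 3(ii).

ii) This follows from (i) and Proposition 3(iii).

iii) By Theorem 1, it suffices to find an ellipse of rank five. Let $X$ be the complex projective hypersurface $\{F=0\}$, of dimension $d=\dim V-2\ge3$. We use two classical facts ([10], Chapter 2).

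- The lines contained in $X$ form a smooth variety of pure dimension $2d-4$.
- Apart from the lines "of the second type", which form a subvariety of dimension at most $d-2$, the partial derivatives of $F$ restricted to a line span all the quadratic forms on that line.

A general real section of $X$ of dimension two is a smooth cubic surface, and at least one of its $27$ lines is real. Hence the real lines in $X$ form a nonempty manifold of dimension $2d-4>d-2$. Choose one which is not of the second type, and let $W\subset V$ be the corresponding two dimensional subspace.

On $H=W+\mathbb Re$ we have $F=\lambda q$, where $\lambda$ is linear with $\ker\lambda=W$ and $\lambda(e)=1$, and $q$ is a hyperbolic quadratic form. On $W$ we have $q=\partial_eF$, which does not vanish on $W\setminus\{0\}$ by strict hyperbolicity. Since $q$ has exactly one positive eigenvalue, it is negative definite on $W$, and so it has signature $(1,2)$. Thus $K^*\cap H$ is the Lorentz cone of $q$, and its boundary is generated by an ellipse $\gamma$ with $F\circ\gamma=0$.

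Consider the span of $q$ and of the forms $\partial_\psi F|_H$, with $\psi\in V$. For $\psi\in H$ we have $\partial_\psi F|_H=\lambda(\psi)q+\lambda\,\partial_\psi q$, so this span contains all quadratic forms which vanish on $W$. By the choice of $W$, it then contains every quadratic form on $H$. Composing with $\gamma$, we see that the functions $\langle\psi,\nabla F\circ\gamma\rangle$ exhaust $\mathcal T_2$. So $\gamma$ has rank five. □

We now turn to cones which in general are not algebraic. Let $\varphi:\mathbb R^2_+\to\mathbb R_+$ be continuous, concave and positively homogeneous, and suppose that it vanishes exactly on the boundary of $\mathbb R^2_+$. Assume that $\theta(z)=\varphi(z,1)^2$ satisfies

$$\theta'''(z)=c\prod_{i=1}^k(z+a_i)^{-m_i}\quad(z>0),\qquad c\ne0,\quad a_i\ge0,\quad m_i>0,\quad\sum_im_i\le4.\tag{6}$$

The main example is $\varphi(u,v)=u^\alpha v^{1-\alpha}$, with $0<\alpha<1$ and $\alpha\ne1/2$. In this case $k=1$, $a_1=0$ and $m_1=3-2\alpha$.

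The next lemma says that $\varphi^2$ behaves like a cubic, as far as zeros along ellipses are concerned. The second half of its proof is a Rolle theorem on the circle. Results of this kind are known for trigonometric differential operators [14]; we give a direct argument.

**Lemma 2.** *Let $\varphi$ be as above. Let $u,v$ be nonproportional positive definite quadratic forms on $\mathbb R^2$, and let $Q$ be a quartic form on $\mathbb R^2$. Then $h=\varphi(u,v)^2-Q$ has at most six zeros on the real projective line $\mathbb P^1$. If $h\ge0$, it has at most three.*

*Proof.* Choose coordinates in which $u$ and $v$ are diagonal. Then $h(t,1)=B(t^2)-Q(t,1)$, where $B(s)=v^2\theta(u/v)$, with $u=u_0+u_1s$, $v=v_0+v_1s$ and positive coefficients. Let $\Delta=u_1v_0-u_0v_1\ne0$. Differentiation gives

$$B'''(s)=\Delta^3v^{-4}\,\theta'''(u/v).\tag{7}$$

By (6), the function $G=B'''$ has the form $c'\prod_j(s+b_j)^{-k_j}$, with $c'\ne0$, $b_j>0$, $k_j>0$ and $\sum k_j=4$. Put

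$$y_j=\frac{s-b_j}{s+b_j},\qquad w=\sum_jk_jy_j,\qquad\Theta=w^2+\sum_jk_jy_j^2-5.$$

We have $2sG'/G=-(w+4)$ and $4s^2G''/G=(w+4)^2+\sum k_j(1+y_j)^2$. Therefore, with $s=t^2$,

$$\frac{d^5}{dt^5}h(t,1)=8t\,(15G+20sG'+4s^2G'')=8t\,G(s)\,\Theta(s).\tag{8}$$

For $s>0$ we have $|y_j|<1$ and $y_j'>0$. At a positive zero of $\Theta$ we get $w^2>1$, so $\Theta'=2\sum k_j(w+y_j)y_j'$ has the sign of $w$ there. Since $w$ is increasing, the sets $\{w<0\}$ and $\{w>0\}$ are intervals, and each contains at most one positive zero of $\Theta$. Thus (8) has at most five real zeros.

The function $h$ is even, analytic away from the origin and homogeneous of degree four. Its fourth derivatives are homogeneous of degree zero. So the symmetric multilinear form $d^5h(\xi)$ vanishes whenever one of its arguments is $\xi$. Hence

$$d^5h(\xi)[\eta_1,\dots,\eta_5]=M(\xi)\prod_{i=1}^5\det(\eta_i,\xi)$$

for an even homogeneous function $M$, and $M(t,1)$ is given by (8). Counting the point at infinity, $M$ has at most six zeros on $\mathbb P^1$.

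We can therefore choose nonzero $\eta_1,\dots,\eta_4$ such that $M(\xi)\prod_{i\le4}\det(\eta_i,\xi)$ changes sign at most twice on $\mathbb P^1$. Indeed, we place the $\eta_i$ at four sign changes of $M$ if there are that many, and take them all equal otherwise. On the unit circle this product is, up to sign, the angular derivative of $\Phi=\partial_{\eta_1}\cdots\partial_{\eta_4}h$, which is a function on $\mathbb P^1$. So $\mathbb P^1$ splits into two arcs on which $\Phi$ is strictly monotone, and $\Phi$ has at most two zeros.

On the other hand, applying $\partial_\eta$ to an even or odd homogeneous function lowers the number of its distinct zeros on $\mathbb P^1$ by at most one. This follows from Rolle's theorem on an affine line parallel to $\eta$, together with Euler's identity, which shows that a zero at $\eta$ itself is preserved. Hence $h$ has at most $2+4=6$ zeros.

Finally, if $h\ge0$ had four zeros, then $h-\varepsilon\|\xi\|^4$ would have at least eight for small $\varepsilon>0$. This contradicts the bound just proved, applied with $Q+\varepsilon\|\xi\|^4$ in place of $Q$. □

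**Theorem 3.** *Let $m\ge1$, let $\varphi$ be as above, satisfying (6), and assume that*

$$K^*=\{(u,v,x)\in\mathbb R^2_+\times\mathbb R^m:\|x\|\le\varphi(u,v)\}.$$

*Then $\kappa(K)=\infty$. In particular, $\kappa(P^m_\alpha)=\infty$ for every power cone*

$$P^m_\alpha=\{(u,v,x)\in\mathbb R^2_+\times\mathbb R^m:\|x\|\le u^\alpha v^{1-\alpha}\},\qquad0<\alpha<1.$$

*Proof.* For small $\varepsilon>0$, let $C_\varepsilon\subset\mathbb R^2_+\times\mathbb R^m$ be the proper cone defined by

$$\varphi(u,v)-\sqrt{\|x\|^2+\varepsilon(u+v)^2}\ge0.$$

Its nonzero points have $u,v>0$. On that region the left hand side is analytic, concave and somewhere positive, so its gradient does not vanish at its zeros. Thus $C_\varepsilon$ is analytic. Also $C_\varepsilon\to K^*$ as $\varepsilon\to0$. By Theorem 1 and Proposition 3(ii), it suffices to show that every ellipse $\gamma=(u,v,x)$ in $C_\varepsilon$ has rank at most three.

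Let $D=\varphi(u,v)^2-\|x\|^2-\varepsilon(u+v)^2$. The contact set is the zero set of $D\circ\gamma\ge0$, and the normals are the positive multiples of $\nabla D$ at the contact points.

If $u(t)/v(t)$ is a constant $z$, then $\nabla(\varphi^2)(u,v)=v\,\nabla(\varphi^2)(z,1)$ along $\gamma$. So $\nabla D\circ\gamma$ is a trigonometric polynomial of degree at most one, and the rank is at most three.

Otherwise, regard $u$ and $v$ as positive definite quadratic forms in $(\cos\frac t2,\sin\frac t2)$. By Lemma 2 there are at most three contact points, and the rank is again at most three.

The dual of $P^m_\alpha$ is $\{\|x\|\le(u/\alpha)^\alpha(v/(1-\alpha))^{1-\alpha}\}$ (see [4]). This gives the last statement for $\alpha\ne1/2$, and $P^m_{1/2}$ is a Lorentz cone. □

Theorem 3 covers much more than power cones. Take any $a_i>0$ and $m_i>0$ with $\sum m_i=4$. Let $B_1$ satisfy

$$B_1'''(s)=\prod_i\big(s+a_i(1-s)\big)^{-m_i}\ \text{ on }[0,1],\qquad B_1(0)=B_1(1)=0.$$

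Put $B=s(1-s)+cB_1$, and define $\varphi$ by $\varphi(s,1-s)=\sqrt{B(s)}$. By the identity (7), with $u=s$ and $v=1-s$, condition (6) holds when $c\neq0$. For $c=0$ we have $(B')^2-2BB''=1$. So for small $c$ the function $\sqrt B$ is positive and concave on $(0,1)$. In any fixed dimension, we obtain families of cones with infinite tolerance which depend on arbitrarily many parameters.

## 5. Problems with several constraints

For products of cones we can give a complete answer, with no regularity assumption on the factors.

**Theorem 4.** *Let $K=K_1\times\cdots\times K_p$, where $p\ge2$, the $K_i$ are nonzero proper cones, and $\dim V\ge4$. Then $\kappa(K)=\infty$ if $K$ is linearly isomorphic to $L^m\times\mathbb R_+$ for some $m$, and $\kappa(K)=0$ otherwise.*

*Proof.* As $\alpha\to1$, the cones $P^{m-1}_\alpha$ converge to $\{\|x\|\le u,\ v\ge0\}$, which is isomorphic to $L^m\times\mathbb R_+$. The first statement follows from Theorem 3 and Proposition 3(ii).

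For the second, write $K=K'\times K''$ with $\dim K'\ge\dim K''\ge1$. Recall that if a subspace $H$ meets the interior of $(K')^*$, then the orthogonal projection onto $H$ takes $K'$ onto the dual in $H$ of $(K')^*\cap H$, which is a proper cone. The same applies to $K''$. If $\dim K''\ge2$, two dimensional sections give a linear map of $K$ onto $\mathbb R^4_+$. Then $\kappa(K)=0$ by (2) and Proposition 3(i).

So let $K''=\mathbb R_+$, and suppose that $K'$ is not a Lorentz cone. A convex body whose plane sections through an interior point are all ellipses is an ellipsoid ([3], §16). Projecting as above, we may therefore assume that $\dim K'=3$.

Consider the ellipse $\gamma$ of largest area in a compact base of $(K')^*$. By John's theorem [11], it touches the boundary at three distinct parameters $t_1,t_2,t_3$. Since $K'$ is not a Lorentz cone, some point $\gamma(t_0)$ is interior. Choose normals $n_1,n_2,n_3\in K'$ at the contact points. They define three distinct tangent lines to the ellipse, so they are linearly independent.

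Write $\zeta(t_0)=\sum_{j=1}^3\delta_j\zeta(t_j)$. Define $\psi$ by $\langle\psi,(n_j,0)\rangle=\delta_j$ and $\langle\psi,(0,1)\rangle=-1$. Since $\sum\delta_j=1$, the hyperplane $E=\psi^\perp$ is admissible. The tensor

$$\omega=\sum_{j=1}^3(n_j,0)\otimes\zeta(t_j)+(0,1)\otimes\zeta(t_0)$$

lies in $E\otimes\mathbb R^3$. It is annihilated by the positive map $Z$ given by $Z^*\zeta(t)=(\gamma(t),\,1-\cos(t-t_0))$.

Any representation of $\omega$ in $K\otimes L^3$ contains a term $(x,s)\otimes\zeta(t)$ with $s>0$. This term is annihilated by $Z$, which forces $t=t_0$, and then $x=0$. But $(0,s)\notin E$. By Proposition 2, $E$ lacks the extension property. □

The following consequence covers the cones most commonly used in conic optimization.

**Corollary 1.** *Let $K$ be a product of one or more cones, each of which is a Lorentz cone, a power cone $P^m_\alpha$, a cone of real or complex positive semidefinite matrices, or a proper cone of dimension at most three (e.g. a halfline or the exponential cone). Up to linear isomorphism:*

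*i) $\kappa(K)=\infty$ if $\dim V\le3$, or if $K$ is a Lorentz cone, a power cone, or a Lorentz cone times a halfline.*

*ii) $\kappa(K)=1$ if $K$ is the cone of real or complex positive semidefinite $3\times3$ matrices.*

*iii) $\kappa(K)=0$ in all other cases.*

*Proof.* By Proposition 3(iii) and Theorems 3 and 4, only a single cone of $n\times n$ matrices with $n\ge3$ remains to be considered. If $n\ge4$, four diagonal entries map it onto $\mathbb R^4_+$, so $\kappa(K)=0$.

If $n=3$, the cone is self-dual and is the hyperbolicity cone of the determinant, so $\kappa(K)\ge1$ by Theorem 2. Example 1 below shows that $\kappa(S^3_+)\le1$. Taking real parts maps the complex cone onto $S^3_+$, so Proposition 3(i) gives the same bound in the complex case. □

## 6. Examples

The first example shows that $S^3_+$ does not tolerate degeneracy two.

**Example 1.** Consider the problem

$$\min\begin{pmatrix}a+b+2x&2y\\2y&a+b-2x\end{pmatrix}\qquad\text{s.t.}\quad A(a,b,x,y)=\begin{pmatrix}a&x&y\\x&b&0\\y&0&b\end{pmatrix}\succeq0.$$

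Feasible points satisfy $a,b\ge0$ and $ab\ge x^2+y^2$. So the origin is an ideal minimizer, and its degeneracy is two. In the coordinates of $L^3$, a multiplier would be a positive map $Z$ with $ZA(a,b,x,y)=(a+b,2x,2y)$.

Let $\xi(t)=(-1,\cos t,\sin t)^\top$. The matrix $\xi\xi^\top$ differs from $A(1,\frac12,-\cos t,-\sin t)$ only by terms in $\cos2t$ and $\sin2t$. Hence the mean value over $\mathbb T$ of $\langle Z(\xi\xi^\top),\zeta\rangle$ is $\frac32-2<0$, which contradicts positivity.

The next example shows that the size of the objective matters.

**Example 2.** Let $K=L^4\times\mathbb R_+$ and $K_0=S^3_+$. Define $Z$ through

$$Z^*Y=\big((\operatorname{tr}Y,\sqrt3\,Y_{12},\sqrt3\,Y_{13},\sqrt3\,Y_{23}),\ \mathbf 1^\top Y\mathbf 1\big),\qquad\mathbf 1=(1,1,1)^\top.$$

This map is positive, because $(\sum_iy_i^2)^2\ge3\sum_{i<j}y_i^2y_j^2$, with equality only if $y_1^2=y_2^2=y_3^2$. Let $Y_1=\mathbf 1\mathbf 1^\top,Y_2,Y_3,Y_4$ be the matrices $yy^\top$ with $y=(1,\pm1,\pm1)^\top$. For $0\ne Y\succeq0$, the first block of $Z^*Y$ lies on $\partial L^4$ only when $Y$ is a multiple of some $Y_j$, and then the second block is positive. The corresponding normals $n_1,\dots,n_4\in L^4$ form a basis of $\mathbb R^4$. Thus $\langle Zx,Y\rangle=0$, with $x\in K$ and $0\ne Y\succeq0$, forces $x$ to be a multiple of some $(n_j,0)$ or of $(0,1)$.

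The matrix $Y_0=12I-4Y_1=-Y_1+3(Y_2+Y_3+Y_4)$ is positive semidefinite, and $Y_0\mathbf 1=0$. Let $\psi$ take the values $-1,3,3,3$ at the vectors $(n_j,0)$, and the value $-1$ at $(0,1)$. The tensor $\sum_j(n_j,0)\otimes Y_j+(0,1)\otimes Y_0$ lies in $\psi^\perp\otimes V_0$ and is annihilated by $Z$. The admissible hyperplane $\psi^\perp$ contains none of the five vectors. By Proposition 2, $\kappa(K,S^3_+)=0$.

This cone is self-dual, it is the hyperbolicity cone of a cubic, and it is the limit of $P^3_\alpha$ as $\alpha\to1$. So Theorem 2(i) and the positive part of Theorem 4 fail for $3\times3$ objectives. By Proposition 3(ii), Theorem 3 fails as well, for $P^3_\alpha$ with $\alpha$ close to $1$.

In Theorem 2(i), even complex $2\times2$ objectives are excluded.

**Example 3.** Let $K$ and $K_0$ be the cones of complex positive semidefinite matrices of orders three and two. For $y\in\mathbb C^3$ and $\xi\in\mathbb C^2$, define a positive map $Z$ by

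$$\langle Z(yy^*),\xi\xi^*\rangle=|\xi_0y_1-\xi_1y_0|^2+|\xi_0y_2-\xi_1y_1|^2+|\bar\xi_0y_2-\bar\xi_1y_0|^2.$$

Up to scalar factors, this expression has five zeros with $y,\xi\neq0$. Three of them are $y=(1,z,z^2)$, $\xi=(1,z)$ with $z^3=1$. The other two are $y=(1,0,0)$, $\xi=(1,0)$ and $y=(0,0,1)$, $\xi=(0,1)$.

For $\psi=\operatorname{diag}(-1,3,-1)$, the value of $\langle\psi,yy^*\rangle$ is $1$ at the first three zeros and $-1$ at the last two. The sum of the five tensors $yy^*\otimes\xi\xi^*$, with weights $1,1,1,3,3$, lies in $\psi^\perp\otimes V_0$. As in Example 2, we conclude that $\kappa(K,K_0)=0$.

## 7. Final Remarks

For $2\times2$ objectives, the need for a second constraint qualification depends on the constraint cone. It can be dropped for a power cone constraint of any dimension, and relaxed by one dimension when the dual cone is a cubic hyperbolicity cone. Since multipliers can be found block by block, the same is true for block diagonal objectives with real blocks of order at most two.

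We have not determined $\kappa(K)$ for every proper cone. Theorem 1 requires an analytic boundary and Theorem 4 requires a product, and we do not know whether some other cone has a finite tolerance greater than one. We also do not know whether $\kappa(K)=1$, with $K^*$ analytic, forces $K^*$ to be the hyperbolicity cone of a cubic. Finally, Lemmas 1 and 2 rely on the fact that the extreme rays of $S^2_+$ form a circle. Examples 2 and 3 show that the answer is different for larger objectives, and a counterpart of Theorem 1 for them remains to be found.
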